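\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\Sch}{\mathscr S}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Calder\'on's Formula and a Short Proof of the Approximation Theorem
for Phase-Adapted Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hu, Liu, Liu and Shen on weighted
modulation spaces of the short-time special affine Fourier transform (STSAFT):
on a bounded interval, phase-adapted shallow networks with $N$ units
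approximate the functions in these spaces with $W^{n,r}$ error of order
$N^{-1/2}$. We use the windowed activation as the synthesis wavelet in
Calder\'on's formula. The coefficients are then convolutions, which Young's
inequality bounds, and the norms of the atoms are bounded by scaling. This
removes the expansion into plane waves, the weight in the bias variable, and
the localization estimates for the atoms. The proof covers the full range of
parameters and shows that the extra weights previously required for $p>1$ or
$q>1$ are unnecessary. The same estimate yields the global theorem of these
authors and lowers the exponent of the phase mismatch in their bound for chirps
from $n+3/2-1/r$ to $n+1-1/r$.
\end{abstract}

\section{Introduction}

The short-time Fourier transform (STFT) describes a signal through the spectra
of its windowed pieces, and modulation spaces measure the size of these spectra
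in mixed norms \cite{Feichtinger,Grochenig,GS}. The special affine Fourier
transform (SAFT) \cite{AbeSheridan} adds linear and quadratic phases to the
Fourier kernel. Its short-time version, the STSAFT, therefore defines
modulation spaces suited to signals that carry a chirp.

Fourier conditions entered the quantitative theory of shallow networks with
Barron's theorem \cite{Barron}, in which Maurey's sampling argument
\cite{Pisier} gives the rate $N^{-1/2}$. Siegel and Xu \cite{SX} treated general
decaying activations in Sobolev norms. Abdeljawad and Cordero \cite{AC} adapted
the method to modulation spaces, and metaplectic dictionaries were considered in
\cite{ACC}. Hu, Liu, Liu and Shen \cite{HLLS} then introduced a dictionary
adapted to the STSAFT. Their main theorem \cite[Theorem~3.1]{HLLS} gives the
rate $N^{-1/2}$ in $W^{n,r}(\Omega)$ for bounded $\Omega\subset\R$. By separate
arguments they obtain a bound on the whole line and a bound for chirps with a
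mismatched phase.

The proof in \cite{HLLS}, which follows \cite{AC}, makes two expansions. The
target is expanded into windowed plane waves, and each plane wave is written as
an integral of neurons over the bias. The coefficient in the second expansion
has constant modulus, so it is not integrable, and convergence has to be
extracted from the atoms. For the local theorem this requires a
frequency-dependent weight in the bias and a uniform estimate for the
renormalized atoms. For the global theorem it requires a weighted H\"older
estimate for the norms of the atoms, integrated over the bias. Both arguments
use the decay of the windowed activation and of its derivatives.

We avoid this step. On the line, the neurons $H(\alpha x+\beta)$ are the dilates
and translates of one function, so Calder\'on's formula expands a function $u$
into neurons directly. At slope $\alpha$ the coefficient is a convolution
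$u*\psi_\alpha$. If $u$ has $n+1$ integrable derivatives, its $L^1$ norm is
$O(\br\alpha^{-n-1})$. The $W^{n,r}(\R)$ norm of a neuron does not depend on the
bias and is $O(|\alpha|^{-1/r}\br\alpha^n)$. The convergence of the expansion
thus comes down to
\[
 \int_\R|\alpha|^{-1/r}\br\alpha^{-1}\,d\alpha<\infty .
\]
The chirp and the spatial window act only as smooth multipliers. The modulation
norm serves only to supply $n+1$ derivatives through Plancherel's theorem, and
no cases in $p$ or $q$ arise.

The tools are classical. The reproducing formula is due to Calder\'on
\cite{Calderon}. Affine wavelets were applied to networks by Pati and
Krishnaprasad \cite{PK}. Pairing an activation with a separate analyzing
function is the basis of the ridgelet transform \cite{Murata,Candes,SM}, and
random sampling of such integrals appears in \cite{DJB,Murata}. Our coefficient
bound is the usual proof that an $L^1$ Sobolev space embeds into a Besov space
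of lower order; recent links between Besov spaces and network variation spaces
can be found in \cite{LW,SPT}. What we add is the observation that these tools
replace the main estimates of \cite{HLLS} and give stronger conclusions.

The results come in three parts. First, we prove the local theorem under weaker
assumptions on the weights. Apart from basic real and Fourier analysis, the
proof quotes two facts: modulation spaces increase with their exponents, and
the scalar Marcinkiewicz--Zygmund inequality. No result of \cite{HLLS} or
\cite{AC} is used. Second, we deduce the global theorem from the same estimate.
Third, we improve the bound for mismatched chirps by half a power of the
mismatch. Like the results of \cite{HLLS}, our argument is one-dimensional, and
it does not replace the multivariate proof in \cite{AC}.

\section{Preliminaries}

Throughout, $n\ge0$ is an integer, $2\le r<\infty$, and $g\in\Sch(\R)$ satisfies
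$\|g\|_2=1$. We write
\[
 \br x=(1+x^2)^{1/2},\qquad v_s(x)=\br x^s,\qquad s_*=n+1-1/r .
\]

\subsection{The Short-Time Transforms}

Let $\widehat u(\xi)=\int u(x)e^{-2\pi i\xi x}\,dx$, $T_yu(x)=u(x-y)$ and
$M_\xi u(x)=e^{2\pi i\xi x}u(x)$. The STFT of $h\in\Sch'(\R)$ is the continuous
function
\begin{equation}\label{eq:stft}
 V_gh(y,\xi)=\widehat{h\,T_y\overline g}\,(\xi).
\end{equation}
For a real matrix
$A=\left[\begin{smallmatrix}a&b&p_0\\c&d&q_0\end{smallmatrix}\right]$
with $b\ne0$ and $ad-bc=1$, put
\[
 \Phi_A(x)=\frac{ax^2+2p_0x}{2b},\qquad
 \Psi_A(w)=\frac{dw^2+2(bq_0-dp_0)w}{2b},\qquad
 \eta_A(w)=\frac w{2\pi b}.
\]
The STSAFT $S^A_gf(y,w)$ is obtained by integrating $f\,T_y\overline g$ against
the SAFT kernel $(2\pi|b|)^{-1/2}e^{i\Phi_A(x)+i\Psi_A(w)-2\pi i\eta_A(w)x}$.
In other words,
\begin{equation}\label{eq:stsaft}
 S^A_gf(y,w)=(2\pi|b|)^{-1/2}e^{i\Psi_A(w)}\,V_g(e^{i\Phi_A}f)(y,\eta_A(w)).
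\end{equation}

\subsection{Function Spaces}

For open $U\subset\R$ we use the norm
$\|u\|_{W^{n,r}(U)}=(\sum_{j=0}^n\|u^{(j)}\|_{L^r(U)}^r)^{1/r}$.
For $0<p,q\le\infty$ and a weight $m$ on $\R^2$, let $\|F\|_{L^{p,q}_m}$ be the
$L^q$ quasi-norm in the second variable of the $L^p$ quasi-norm of $mF$ in the
first. The modulation spaces and the STSAFT-modulation spaces consist of the
tempered distributions for which, respectively,
\[
 \|h\|_{M^{p,q}_m}=\|V_gh\|_{L^{p,q}_m},\qquad
 \|f\|_{M^{p,q}_{m,A}}=\|S^A_gf\|_{L^{p,q}_m}
\]
is finite. We recall the standard monotonicity in the exponents: for
$m=v_{s_1}\otimes v_{s_2}$,
\begin{equation}\label{eq:mono}
 \|h\|_{M^{p_2,q_2}_m}\le C\|h\|_{M^{p_1,q_1}_m}
 \qquad(0<p_1\le p_2\le\infty,\quad 0<q_1\le q_2\le\infty).
\end{equation}
See \cite[Theorem~12.2.2]{Grochenig} for exponents at least one, and \cite{GS}
for the full range.

\subsection{Maurey's Sampling Argument}

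Let $\Sigma_N(\D)$ be the set of complex linear combinations of at most $N$
elements of a dictionary $\D$, and put
\[
 E_N(f;\D,U)=\inf_{f_N\in\Sigma_N(\D)}\|f-f_N\|_{W^{n,r}(U)}.
\]
The Marcinkiewicz--Zygmund inequality \cite{MZ} states that
$\E|\sum Y_k|^r\le B_r\E(\sum|Y_k|^2)^{r/2}$ for independent centered scalar
random variables $Y_k\in L^r$. Together with H\"older's inequality, it gives
\begin{equation}\label{eq:MZ}
 \E\Big|\frac1N\sum_{k=1}^NX_k-\E X\Big|^r\le C_r^rN^{-r/2}\,\E|X|^r
\end{equation}
for independent copies $X_k$ of a complex random variable $X\in L^r$. Maurey's
argument \cite{Pisier} can then be carried out pointwise.

\begin{lemma}[Sampling]\label{lem:sampling}
For almost every $\theta\in\R^3$, let $R_\theta\in W^{n,r}(U)$ be a scalar
multiple of an element of $\D$. Suppose that $R_\theta^{(j)}(x)$ is jointly
measurable for $0\le j\le n$, and that
$M=\int\|R_\theta\|_{W^{n,r}(U)}\,d\theta<\infty$. Then
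$F(x)=\int R_\theta(x)\,d\theta$ converges absolutely for almost every $x\in U$,
$F\in W^{n,r}(U)$, and $E_N(F;\D,U)\le C_rMN^{-1/2}$ for all $N\ge1$.
\end{lemma}

\begin{proof}
By Minkowski's inequality, $\int|R^{(j)}_\theta|\,d\theta\in L^r(U)$. Pairing
with a test function and using Fubini's theorem gives
$F^{(j)}=\int R_\theta^{(j)}\,d\theta$. We may assume $M>0$. Write $\|\cdot\|$
for the norm of $W^{n,r}(U)$, draw $\theta$ with density $\|R_\theta\|/M$, and
set $Z=MR_\theta/\|R_\theta\|$. Then $\|Z\|=M$, and $\E Z^{(j)}(x)=F^{(j)}(x)$
for almost every $x$. Apply \eqref{eq:MZ} to $Z^{(j)}(x)$, integrate in $x$ and
sum over $j$. For independent copies $Z_k$ of $Z$ this yields
\[
 \E\Big\|\frac1N\sum_{k=1}^NZ_k-F\Big\|^r\le C_r^rN^{-r/2}M^r .
\]
The average belongs to $\Sigma_N(\D)$, which proves the bound.
\end{proof}

\section{Convergence Rates from Calder\'on's Formula}

Fix a nonzero $H\in L^1(\R)\cap W^{n,r}(\R)$. For a real polynomial $\Phi$, set
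\[
 G_y=e^{-i\Phi}\,T_yg,\qquad
 \D(\Phi)=\big\{G_y\,H(\alpha(\cdot-t)):\ y,t\in\R,\ \alpha\in\R\setminus\{0\}\big\}.
\]
Since $\widehat H$ is continuous and not identically zero, we can fix
$\psi\in\Sch(\R)$ such that
\begin{equation}\label{eq:psi}
 \widehat\psi\in C_c^\infty(\R\setminus\{0\}),\qquad
 \int_\R\widehat\psi(\zeta)\widehat H(\zeta)\,\frac{d\zeta}{|\zeta|}=1 .
\end{equation}
Write $\psi_\alpha(x)=|\alpha|\psi(\alpha x)$, and define the cost of
$u\in L^1(\R)$ by
\[
 [u]=\int_\R\|u*\psi_\alpha\|_1\,\|H(\alpha\,\cdot)\|_{W^{n,r}(\R)}\,d\alpha .
\]

\begin{lemma}[Calder\'on's formula and its cost]\label{lem:calderon}
If $u$ is continuous and $u,\widehat u\in L^1(\R)$, then
\begin{equation}\label{eq:calderon}
 u(x)=\int_\R\Big(\int_\R(u*\psi_\alpha)(t)\,H(\alpha(x-t))\,dt\Big)d\alpha
 \qquad(x\in\R).
\end{equation}
If $u\in W^{n+1,1}(\R)$ and $L\ge1$, then, with $C$ independent of $u$ and $L$,
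\begin{equation}\label{eq:cost}
 [u]\le CL^{s_*}\big(\|u\|_1+L^{-n-1}\|u^{(n+1)}\|_1\big).
\end{equation}
\end{lemma}

\begin{proof}
By Fourier inversion, the inner integral in \eqref{eq:calderon} equals
\[
 \int_\R\widehat u(\xi)\,
 \frac{\widehat\psi(\xi/\alpha)\widehat H(\xi/\alpha)}{|\alpha|}\,
 e^{2\pi i\xi x}\,d\xi .
\]
For $\xi\ne0$, the substitution $\zeta=\xi/\alpha$ shows that the fraction has
integral $1$ in $\alpha$, and that its $L^1$ norm in $\alpha$ is finite and
independent of $\xi$. Fubini's theorem gives \eqref{eq:calderon}.

By \eqref{eq:psi}, $\psi=\gamma^{(n+1)}$ for some $\gamma\in\Sch(\R)$. Hence
$u*\psi_\alpha=\alpha^{-n-1}u^{(n+1)}*\gamma_\alpha$, where
$\gamma_\alpha=|\alpha|\gamma(\alpha\,\cdot)$. Young's inequality and scaling
give
\begin{align*}
 \|u*\psi_\alpha\|_1&\le C\min\big\{\|u\|_1,\ |\alpha|^{-n-1}\|u^{(n+1)}\|_1\big\},\\
 \|H(\alpha\,\cdot)\|_{W^{n,r}(\R)}&\le
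 |\alpha|^{-1/r}\max\{1,|\alpha|\}^n\,\|H\|_{W^{n,r}(\R)}.
\end{align*}
Therefore
\[
 [u]\le CL^n\|u\|_1\int_0^L\alpha^{-1/r}\,d\alpha
 +C\|u^{(n+1)}\|_1\int_L^\infty\alpha^{-1-1/r}\,d\alpha,
\]
which is \eqref{eq:cost} because $1<r<\infty$.
\end{proof}

The window is inserted through the identity $\int|g(x-y)|^2\,dy=1$.

\begin{proposition}\label{prop:basic}
Let $U\subset\R$ be open and let $\widehat h\in L^1(\R)$. If the integral below
is finite, then $e^{-i\Phi}h\in W^{n,r}(U)$ and
\begin{equation}\label{eq:basic}
 E_N(e^{-i\Phi}h;\D(\Phi),U)\le C_{n,r}N^{-1/2}
 \int_\R\|G_y\|_{W^{n,\infty}(U)}\,[h\,T_y\overline g]\,dy .
\end{equation}
\end{proposition}

\begin{proof}
The functions $u_y=h\,T_y\overline g$ are continuous, $u_y$ and $\widehat u_y$
are integrable, and $e^{-i\Phi}h=\int G_yu_y\,dy$. By \eqref{eq:calderon},
$e^{-i\Phi(x)}h(x)$ is the iterated integral in $t$, $\alpha$ and $y$ of
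\[
 R_{y,\alpha,t}(x)=(u_y*\psi_\alpha)(t)\,G_y(x)H(\alpha(x-t)).
\]
This function and its $x$-derivatives of order at most $n$ are jointly
measurable if we take Borel representatives of the $H^{(j)}$. By Leibniz' rule,
\[
 \|R_{y,\alpha,t}\|_{W^{n,r}(U)}\le C_n\,|(u_y*\psi_\alpha)(t)|\,
 \|G_y\|_{W^{n,\infty}(U)}\,\|H(\alpha\,\cdot)\|_{W^{n,r}(\R)} .
\]
The integral of the right side over $\R^3$ is $C_n$ times the integral in
\eqref{eq:basic}. So Lemma~\ref{lem:sampling} applies, and its function $F$
equals $e^{-i\Phi}h$ almost everywhere by Fubini's theorem.
\end{proof}

\subsection{Local Approximation}

\begin{theorem}[Local approximation]\label{thm:local}
Let $0<p\le\infty$ and $0<q\le2\le r<\infty$, let $\Omega\subset\R$ be a bounded
domain, and fix the SAFT parameters $A$. Let $\sigma\in W^{k,\infty}(\R)$ with
$k\ge n$, let $\phi\in\Sch(\R)$ be real-valued, and suppose that
$V_\phi\sigma(t_0,\tau_0)\ne0$, where $t_0\in\R$ and $\tau_0\ne0$. Let $\D_A$
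consist of the atoms
\[
 e^{-i\Phi_A(x)}\,\sigma\Big(\frac{\eta_A(w)x}{\tau_0}+\beta\Big)\,
 \phi\Big(\frac{\eta_A(w)x}{\tau_0}+\beta-t_0\Big)\,g(x-y),
 \qquad(y,w,\beta)\in\R^3,
\]
and let $m_A(y,w)=v_{s_1}(y)v_{s_2}(\eta_A(w))$ with $s_1\ge0$ and $s_2\ge n+1$.
Then for all $f\in M^{p,q}_{m_A,A}(\R)$ and $N\ge1$,
\begin{equation}\label{eq:local}
 \inf_{f_N\in\Sigma_N(\D_A)}\|f-f_N\|_{W^{n,r}(\Omega)}
 \le CN^{-1/2}|\Omega|^{1/r}\|f\|_{M^{p,q}_{m_A,A}},
\end{equation}
where $C$ depends on $\Omega$ and the other fixed data, but not on $f$ or $N$.
\end{theorem}

This contains \cite[Theorem~3.1]{HLLS}, which assumes in addition that
$p<\infty$, that $s_1>1-1/p$ when $p>1$, and that $s_2>n+2-1/q$ when $q>1$.

\begin{proof}
Take $H=\sigma\,T_{t_0}\phi\in L^1\cap W^{n,r}$ and $\Phi=\Phi_A$. We have
$H\ne0$ because $\widehat H(\tau_0)=V_\phi\sigma(t_0,\tau_0)$. The choice
$w=2\pi b\tau_0\alpha$, $\beta=-\alpha t$ shows that $\D(\Phi_A)\subset\D_A$.

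Put $h=e^{i\Phi_A}f$ and $K=\|f\|_{M^{p,q}_{m_A,A}}$. Plancherel's theorem
applied to \eqref{eq:stft}, followed by \eqref{eq:mono} and \eqref{eq:stsaft},
gives
\begin{equation}\label{eq:plancherel}
 \sup_y\|h\,T_y\overline g\|_{W^{n+1,2}(\R)}
 \le C\|h\|_{M^{\infty,2}_{1\otimes v_{n+1}}}
 \le C\|h\|_{M^{p,q}_{1\otimes v_{n+1}}}\le CK .
\end{equation}
Near any given point some translate of $g$ has no zero, so
$h\in W^{n+1,2}_{\mathrm{loc}}$. Fix $\chi\in C_c^\infty(\R)$ equal to $1$ on
$\Omega$. Then $\chi h\in W^{1,2}(\R)$ has an integrable Fourier transform, and
$f=e^{-i\Phi_A}\chi h$ on $\Omega$. By \eqref{eq:cost} with $L=1$, the
Cauchy--Schwarz inequality and \eqref{eq:plancherel},
\[
 [\chi h\,T_y\overline g]\le C\|\chi h\,T_y\overline g\|_{W^{n+1,1}(\R)}\le CK
 \qquad(y\in\R).
\]
Since $\Omega$ is bounded and $g\in\Sch(\R)$, we also have
$\|G_y\|_{W^{n,\infty}(\Omega)}\le C\br y^{-2}$. Proposition~\ref{prop:basic},
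applied to $\chi h$, bounds the error by $CN^{-1/2}K$. As $C$ may depend on
$\Omega$, this is \eqref{eq:local}.
\end{proof}

\begin{remark}[The factor $|\Omega|^{1/r}$]
The constant in \cite[Theorem~3.1]{HLLS} also depends on $\Omega$. It can be
taken uniform over all $\Omega$ inside a fixed bounded interval $I$. Indeed,
with $r'=r/(r-1)$, H\"older's inequality and Tonelli's theorem give
\[
 \int_\R|(u*\psi_\alpha)(t)|\,\|H(\alpha(\cdot-t))\|_{W^{n,r}(\Omega)}\,dt
 \le|\Omega|^{1/r}\|u*\psi_\alpha\|_{r'}\|H(\alpha\,\cdot)\|_{W^{n,r}(\R)} .
\]
Thus \eqref{eq:basic} holds on $\Omega$ with the extra factor $|\Omega|^{1/r}$
if the cost is defined with $L^{r'}$ in place of $L^1$. The proof of
\eqref{eq:cost} is the same for $L^{r'}$ norms. Since $r'\le2$, the proof above
goes through with one cutoff $\chi$ equal to $1$ on $I$.
\end{remark}

\subsection{Global Approximation}

We return to an arbitrary nonzero $H\in L^1\cap W^{n,r}$. The two remaining
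results have hypotheses on weighted $L^1$ norms of the STFT. If $h\in L^2(\R)$
and $V_gh\in L^1(\R^2)$, the inversion formula
$h=\iint V_gh(z,\xi)M_\xi T_zg\,dz\,d\xi$ \cite[Corollary~3.2.3]{Grochenig}
converges absolutely. It shows that $\widehat h\in L^1(\R)$ and, by Tonelli's
theorem, that
\begin{equation}\label{eq:superpose}
 [\varphi h]\le\iint_{\R^2}|V_gh(z,\xi)|\,[\varphi\,M_\xi T_zg]\,dz\,d\xi
 \qquad(\varphi\in\Sch(\R)).
\end{equation}
The next statement contains \cite[Theorem~3.8]{HLLS}, where
$H,\dots,H^{(n)}$ are required to decay faster than every power.

\begin{theorem}[Global approximation]\label{thm:global}
Let $f\in L^2(\R)$ satisfy
\[
 \mathcal J(f)=\iint_{\R^2}|V_g(e^{i\Phi_A}f)(z,\xi)|\,
 \br z^n\br\xi^{s_*}\,dz\,d\xi<\infty .
\]
Then $f\in W^{n,r}(\R)$ and $E_N(f;\D(\Phi_A),\R)\le CN^{-1/2}\mathcal J(f)$ for
all $N\ge1$, where $C$ depends only on $A,n,r,g,H$. If $a=0$, the weight
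$\br z^n$ can be dropped.
\end{theorem}

\begin{proof}
Since $g\in\Sch(\R)$ and $\Phi_A$ has degree at most two,
\[
 \|G_y\|_{W^{n,\infty}(\R)}\le C\br y^n,\qquad
 \|T_y\overline g\cdot T_zg\|_{W^{n+1,1}(\R)}\le C\br{y-z}^{-n-2}.
\]
The second bound and \eqref{eq:cost} with $L=\br\xi$ give
$[T_y\overline g\cdot M_\xi T_zg]\le C\br\xi^{s_*}\br{y-z}^{-n-2}$.
Apply \eqref{eq:superpose} with $h=e^{i\Phi_A}f$ and $\varphi=T_y\overline g$.
As $\int\br y^n\br{y-z}^{-n-2}\,dy\le C\br z^n$, the integral in
\eqref{eq:basic} with $U=\R$ is at most $C\mathcal J(f)$. If $a=0$, then
$\|G_y\|_{W^{n,\infty}(\R)}\le C$, and no spatial weight appears.
\end{proof}

\subsection{Phase Matching}

Let $C_\lambda u(x)=e^{i\pi\lambda x^2}u(x)$, and let $\D_\lambda$ be the
dictionary $\D(\Phi)$ with $\Phi(x)=-\pi\lambda x^2$.

\begin{theorem}[Mismatched chirps]\label{thm:phase}
Let $\Omega$ be a bounded open interval, and let $u\in L^2(\R)$ belong to
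$M^{1,1}_{1\otimes v_{s_*}}$. For all $\kappa,\lambda\in\R$ and $N\ge1$,
\begin{equation}\label{eq:phase}
 E_N(C_\kappa u;\D_\lambda,\Omega)\le
 CN^{-1/2}\br\lambda^n\br{\kappa-\lambda}^{n+1-1/r}
 \|u\|_{M^{1,1}_{1\otimes v_{s_*}}},
\end{equation}
where $C$ depends only on $\Omega,n,r,g,H$.
\end{theorem}

\begin{proof}
Fix $\chi\in C_c^\infty(\R)$ equal to $1$ on $\Omega$, and put
$\delta=\kappa-\lambda$ and $h=(C_\delta\chi)u$. Then $\widehat h\in L^1(\R)$,
and $C_\kappa u=e^{-i\Phi}h$ on $\Omega$. Let
$\varphi_y=(C_\delta\chi)T_y\overline g$ and $L=\br\delta\br\xi$. The function
$\varphi_yM_\xi T_zg$ vanishes outside the support of $\chi$. It is bounded by
$C$, and its derivative of order $n+1$ is bounded by $CL^{n+1}$, uniformly in
$y$ and $z$. By \eqref{eq:cost} its cost is at most $CL^{s_*}$, so
\eqref{eq:superpose} gives
\[
 [h\,T_y\overline g]=[\varphi_yu]\le
 C\br\delta^{s_*}\|u\|_{M^{1,1}_{1\otimes v_{s_*}}}.
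\]
Finally, $\|G_y\|_{W^{n,\infty}(\Omega)}\le C\br\lambda^n\br y^{-2}$, and
\eqref{eq:basic} yields \eqref{eq:phase}.
\end{proof}

\begin{remark}[Comparison of the bounds]
With $g(x)=2^{1/4}e^{-\pi x^2}$ and $H=\sigma\,T_{t_0}\phi$, estimate
\eqref{eq:phase} implies the approximation bound \cite[(3.26)]{HLLS}. That bound
has the larger exponent $n+3/2-1/r$ and the larger norm of
$M^{1,1}_{v_{s_*}\otimes v_{s_*}}$. Its extra half power comes from passing
through the modulation norm of $C_\delta u$, which grows like
$|\delta|^{s_*+1/2}$ for nonzero Schwartz $u$ \cite[(3.27)]{HLLS}. We neither
use nor reprove this asymptotic formula, and we make no claim that the exponent
in \eqref{eq:phase} is optimal.
\end{remark}

\end{document}
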